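# The Price of Pooling in Finite-Armed Linear Bandits with Light- and Heavy-Tailed Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear bandits with $K$ arms, $d$ features and contexts fixed in advance, regret $\widetilde O(\sqrt{dT})$ is attained through a master algorithm that splits the data among several regressions. The algorithms in common use instead fit one ridge regression to all the data and choose an arm from its predictions and widths. We call such algorithms *pooled* and determine what pooling costs. For long horizons, every pooled algorithm has regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$, whatever its selection rule and even under Gaussian noise. Conversely, we give a pooled algorithm with regret $\widetilde O(d^{3/4}\sqrt T)$ whenever the payoffs have a bounded third moment. For $K\ge d$, the optimal exponent of $d$ among pooled algorithms is therefore exactly $3/4$. With only $1+\epsilon$ moments, $\epsilon\in(0,1]$, our algorithm has regret $\widetilde O(d^{\frac12+\frac{2\epsilon}{3(1+\epsilon)}}T^{\frac1{1+\epsilon}})$. The lower bound rests on a tight trade-off that holds for all algorithms: regret $\rho\sqrt{dT}$ forces least squares to err by $\Omega(\sqrt d/\rho)$ standard errors in a fixed direction.

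## 1 Introduction

Stochastic linear bandits model repeated choices among options described by features. In round $t\le T$, the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, plays an arm $a_t$ and receives a payoff $r_t$. Write $x_t=x_{t,a_t}$. Conditionally on the past and on $a_t$,
$$\mathrm E[r_t]=x_t^\top\theta_*,\qquad \mathrm E|r_t|^p\le v, \tag{1}$$
where $p=1+\epsilon>1$, $v\ge1$, $\|x_{t,a}\|\le1$ and $\|\theta_*\|\le1$. The contexts are arbitrary but fixed before play. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a x_{t,a}^\top\theta_*-x_t^\top\theta_*\Big).$$

Algorithms for this problem mostly fall into two families. LinUCB, Thompson sampling and their relatives fit a single regression to all observations. The best previous guarantee we know for this family is $\widetilde O(\sqrt{\min\{K,d\}\,dT})$ under sub-Gaussian noise [Abbasi-Yadkori et al., 2011; Foster and Rakhlin, 2020].

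The second family reaches the minimax rate $\widetilde O(\sqrt{dT})$. It follows Auer [2002] in wrapping a basic algorithm, which returns a prediction and a width for each arm, in a master algorithm, which partitions the data to restore independence. Xue et al. [2020] carried this design over to heavy tails and obtained $\widetilde O(\sqrt d\,T^{1/(1+\epsilon)})$.

The master was introduced to make a proof work, and each of its regressions ignores the data held by the others. This raises a basic question: can some better rule for selecting arms reach the minimax rate from one regression, and if not, how close can it come? Our contributions are as follows.

- **No selection rule can replace the master.** Every pooled algorithm has regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$. The rule may be randomized and may depend on the whole history (Theorem 3).
- **One regression can do polynomially better than $d\sqrt T$.** We give a pooled algorithm with regret $\widetilde O(d^{3/4}\sqrt T)$ under a third moment, which matches the lower bound for $K\ge d$. It also handles every $p\in(1,2]$ (Theorem 1).
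- **Low regret forces biased least squares.** For arbitrary algorithms, we determine the trade-off between the two up to logarithmic factors (Theorem 2).

## 2 Related Work

We write $\|x\|_A=\sqrt{x^\top Ax}$. The notation $\widetilde O$ hides powers of $\ln(dKT)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Bandit Learning with Bounded/Sub-Gaussian Payoffs

The master of Auer [2002] was simplified by Chu et al. [2011] and sharpened by Li et al. [2019]. The latter point out that the known analysis of least squares on all the data gives only $\widetilde O(d\sqrt T)$.

Earlier negative results concern particular rules. The closest is due to Hamidi and Bayati [2020], who use a mismatched prior to bias the ridge estimator under Thompson sampling and then exploit that bias. Our lower bound follows this two-step plan, but both steps must work for an unknown rule. Xu [2026] separates one calibration of LinUCB from the minimax rate. Ben Yahmed et al. [2026] show that small confidence radii suffice on curved action sets.

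When the action sets may adapt to the history, Jin [2026] proves that the minimax regret over all algorithms is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$. We find the same lower bound for pooled algorithms against contexts fixed in advance, where the unrestricted rate is $\widetilde\Theta(\sqrt{dT})$.

Adaptive sampling is known to bias estimates [Nie et al., 2018]. Specially built adaptive designs inflate the error in a single direction by $\sqrt d$ [Khamaru et al., 2021; Lattimore, 2023]. Theorem 2 shows that every algorithm with near-minimax regret produces a comparable inflation on some instance. In the other direction, bias can be controlled by limiting the information used in selection [Russo and Zou, 2016; Neel and Roth, 2018], an idea on which our upper bound builds.

### 2.2 Bandit Learning with Heavy-tailed Payoffs

Medina and Yang [2016] began the study of heavy-tailed linear bandits. Shao et al. [2018] obtained $\widetilde O(dT^{1/(1+\epsilon)})$ without a master. Huang et al. [2023] reached the same worst-case rate with a robustification level that depends on the width, a device we also use. Xue et al. [2020] saved a factor $\sqrt d$ for finitely many arms by placing two basic algorithms, BMM and BTC, under a master. For fixed action sets, Tajdini et al. [2025] improved the upper bound through phased elimination and also strengthened the lower bound.

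## 3 Algorithms

We first define the class under study.

**Definition 1.** Fix $\lambda>0$ and let
$$A_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{s<t}\tilde r_sx_s .$$
Here $\tilde r_s=r_s$ if $|r_s|\le4\sqrt{\ln T}$, and larger payoffs may be modified freely. Before seeing the contexts of round $t$, the algorithm picks a matrix $B_t$ with $A_t/2\preceq B_t\preceq 2A_t$. It is *pooled* if $a_t$ depends on the current contexts only through
$$\hat r_{t,a}=x_{t,a}^\top\hat\theta_t,\qquad w_{t,a}=\|x_{t,a}\|_{B_t^{-1}},\qquad x_{t,a}^\top A_t^{-1}x_{t,a'}\quad(a\ne a').$$
Its dependence on the past and on private randomness is unrestricted.

The class contains LinUCB with any radius, Gaussian Thompson sampling with any inflation, $\varepsilon$-greedy, Boltzmann exploration, and SquareCB run on the ridge predictions. All of them may be tuned online.

In the rest of this section $T\ge d$. We take $v=1$, which is no loss after dividing the payoffs by $v^{1/p}$. Set
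$$L=\lceil\ln(20dKT^3)\rceil,\quad \kappa=100L,\quad \lambda=2\kappa\sqrt d,\quad \Gamma=d^{1/4}\sqrt{\sigma\beta},\quad \alpha=C_0L^2\Gamma .$$
Here $C_0$ is a large absolute constant, and the remaining parameters are as follows.

| Moment | $M$ | $\sigma$ | $\beta$ | $\Gamma$ |
|---|---|---|---|---|
| $p=3$ | $\infty$ | $1$ | $1$ | $d^{1/4}$ |
| $1<p\le2$ | $(T/d^{2/3})^{1/p}$ | $M^{1-p/2}$ | $d^{1/6}\sigma$ | $d^{1/3}\sigma$ |

In both cases $1\le\sigma\le\beta\le\sigma\sqrt d$.

### 3.1 Basic Algorithm

The basic algorithm through sketching (BSK) predicts from all the data. It computes widths from a small random sample of the played contexts, chosen by the online row sampling of Cohen et al. [2016].

> **Algorithm 1 (BSK).** Start from $A_1=B_1=\lambda I$. In round $t$:
>
> 1. Output $\hat r_{t,a}=x_{t,a}^\top\hat\theta_t$ and $w_{t,a}=\|x_{t,a}\|_{B_t^{-1}}$ for all $a$.
> 2. After $a_t$ is played, put $w_t=w_{t,a_t}$, $h_t=\min\{M,\beta/w_t\}$ and $\tilde r_t=r_t\mathbf 1\{|r_t|\le h_t\}$. Update $A_t$ and $\hat\theta_t$.
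> 3. With probability $\kappa w_t^2$, set $B_{t+1}=B_t+x_tx_t^\top/(\kappa w_t^2)$. Otherwise set $B_{t+1}=B_t$.

Note that $\kappa w_t^2\le\kappa/\lambda\le1/2$.

### 3.2 Selection Rule

The rule must react only weakly to an error of one width, and widths can differ greatly between arms. We therefore use a nested logit rule [McFadden, 1978] whose temperatures follow the widths. Arm-dependent temperatures also appear in Cesa-Bianchi et al. [2017].

> **Algorithm 2 (SoftBSK).** Let $\tau_j=\alpha2^{1-j}$ for $1\le j\le L$. In round $t$:
>
> 1. Obtain $\hat r_{t,a}$ and $w_{t,a}$ from BSK.
> 2. Let the level $j(a)$ be the largest $j\le L$ with $w_{t,a}\le2^{1-j}$. Put $y_a=\hat r_{t,a}+\tau_{j(a)}$.
> 3. Put $U_{L+1}=-\infty$ and $U_j=\tau_j\ln\big(e^{U_{j+1}/\tau_j}+\sum_{a:j(a)=j}e^{y_a/\tau_j}\big)$.
> 4. For $j=1,2,\dots$, stop and play an arm $a$ of level $j$ with probability $e^{(y_a-U_j)/\tau_j}$. With the remaining probability, pass to level $j+1$.

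SoftBSK stores $O(d^2)$ numbers between rounds and uses $O(Kd^2+L)$ operations per round.

**Proposition 1.** *Under SoftBSK, with probability at least $1-1/T$, for all $t$ and $a$ we have $A_t/2\preceq B_t\preceq2A_t$ and*
$$|\hat r_{t,a}-x_{t,a}^\top\theta_*|\le CL\Gamma\,w_{t,a}\le \frac{\alpha}{4L}\,w_{t,a}.$$

**Remark.** For $p=3$ the radius is $\widetilde O(d^{1/4})$, against $\widetilde O(\sqrt d)$ from the usual self-normalized bound.

To meet Definition 1 surely, replace $B_t$ by $A_t$ if the matrix inequality ever fails. This changes nothing on the event of Proposition 1. Also $h_t\ge\min\{T^{1/6},\sqrt\lambda\}$, which exceeds $4\sqrt{\ln T}$ once $T\ge C$. Hence SoftBSK is pooled.

**Theorem 1.** *Under (1), SoftBSK satisfies*
$$\mathrm E[R(T)]\le Cv^{1/p}L^{7/2}\times\begin{cases}d^{3/4}\sqrt T,&p=3,\\[2pt] d^{\frac12+\frac{2\epsilon}{3(1+\epsilon)}}\,T^{\frac1{1+\epsilon}},&p=1+\epsilon\le2.\end{cases}$$

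**Remark.** The first case includes sub-Gaussian noise. In the second, the exponent of $d$ is at most $5/6$. This improves on the exponent $1$ obtained without a master by Shao et al. [2018]. It remains above the exponent $1/2$ obtained with one by Xue et al. [2020].

## 4 Lower Bound

A *Gaussian instance* has $r_t=x_t^\top\theta_*+\eta_t$ with independent $\eta_t\sim N(0,1)$. It satisfies (1) with $v=6$ for every $p\le3$. Our first result applies to all algorithms, pooled or not.

**Theorem 2.** *Let $K\ge2$, $1\le\rho\le c\sqrt d$, $\lambda>0$ and $T\ge C\rho^2d(d+\lambda)$. Suppose an algorithm has $\mathrm E[R(T)]\le\rho\sqrt{dT}$ on every Gaussian instance. Then there are a Gaussian instance, a fixed round $t$ and a fixed unit vector $z$ such that the ridge estimator of the collected data satisfies*
$$z^\top(\theta_*-\hat\theta_t)\ \ge\ c\,\frac{\sqrt d}{\rho}\,\|z\|_{A_t^{-1}}$$
*with probability at least $0.9$.*

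**Remark.** The trade-off is tight up to logarithms. Feed the payoffs $(r_t+\xi_t)/\rho$, with independent $\xi_t\sim N(0,\rho^2-1)$, to the algorithm of Li et al. [2019]. The regret is $\widetilde O(\rho\sqrt{dT})$.

Now $\eta_t=\rho^{-2}(\eta_t+\xi_t)+\eta_t'$, where the $\eta'_t$ are Gaussian, have variance at most 1 and are independent of all the actions. For $\lambda=1$, the first part contributes $\widetilde O(\sqrt d/\rho)$ widths to the error by the self-normalized bound [Abbasi-Yadkori et al., 2011]. The second part and the ridge penalty contribute $\widetilde O(1)$ widths in any fixed direction.

**Theorem 3.** *Let $k=\min\{K,d\}\ge C$ and $T\ge C\sqrt k\,d(d+\lambda)$. Every pooled algorithm with ridge parameter $\lambda$ has a Gaussian instance on which*
$$\mathrm E[R(T)]\ge c\,k^{1/4}\sqrt{dT}.$$

For $K\le T$, SoftBSK has $\lambda=O(\sqrt d\ln T)$. Theorems 1 and 3 therefore give the following.

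**Corollary 1.** *Let $C\le d\le K\le T$ and $T\ge Cd^{5/2}$. The minimax regret of pooled algorithms with $\lambda\le T/(Cd^{3/2})$ is $\widetilde\Theta(d^{3/4}\sqrt T)$. This holds over Gaussian instances and over all instances with $\mathrm E|r_t|^3\le6$.*

## 5 Analysis

### 5.1 Proof of Proposition 1

The error $x^\top A_t^{-1}\sum_s x_s\eta_s$ is hard to bound because $A_t^{-1}x$ depends on the noise. We approximate this vector by the mean of a random vector computed from a few sketches. Each sketch has $\widetilde O(d)$ entries. For $p=3$, the high temperature lets each entry reveal only about $d^{-1/2}$ nats about the noise. A change of measure then gives the radius $(d\cdot d^{-1/2})^{1/2}=d^{1/4}$.

Let $\mathcal F_t$ be the history through round $t$, including the algorithm's coins. Define
$$\pi_{t,a}=\mathbb P(a_t=a\mid\mathcal F_{t-1}),\qquad g_{t,a}=\hat r_{t,a}-x_{t,a}^\top\theta_*,\qquad g_t=g_{t,a_t}.$$
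Write $\tilde r_t=x_t^\top\theta_*+\zeta_t+\eta_t$, where $\eta_t=\tilde r_t-\mathrm E[\tilde r_t\mid\mathcal F_{t-1},a_t]$. By (1) and the truncation,
$$\mathrm E[\eta_t^2\mid\mathcal F_{t-1},a_t]\le\sigma^2,\qquad |\eta_t|w_t\le2\beta,\qquad|\zeta_t|\le h_t^{1-p}. \tag{2}$$
Put
$$\bar A_t=\lambda I+\sum_{s<t}\sum_a\pi_{s,a}x_{s,a}x_{s,a}^\top,\quad S_t=\sum_{s<t}\eta_sx_s,\quad H_t=\sum_{s<t}(\eta_s^2+\sigma^2)x_sx_s^\top .$$
Since $u\le2\ln(1+u)$ on $[0,1]$, the usual determinant argument gives
$$\sum_t\|x_t\|^2_{A_t^{-1}}\le2dL,\qquad \sum_t\sum_a\pi_{t,a}\|x_{t,a}\|^2_{\bar A_t^{-1}}\le2dL. \tag{3}$$

Row sampling on adaptive streams has been studied before, for example by Jiang et al. [2023]. We prove the form we need.

**Lemma 1.** *Let $X_t\succeq0$ be adapted $d\times d$ matrices with conditional means $\bar X_t$. Let $W_t\succ0$ be predictable and nondecreasing, with $X_t\preceq RW_t$. For $\gamma\in(0,1]$, with probability at least $1-4dT^2e^{-L}$, for all $t\le T$,*
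$$\pm\sum_{s\le t}(X_s-\bar X_s)\preceq\gamma\sum_{s\le t}\bar X_s+\frac{RL}{\gamma}W_t .$$

**Proof.** Fix the sign and put
$$Z_t=\frac\gamma RW_t^{-1/2}\sum_{s\le t}\big(\pm(X_s-\bar X_s)-\gamma\bar X_s\big)W_t^{-1/2}.$$
The matrix $Y=\frac\gamma RW_t^{-1/2}X_tW_t^{-1/2}$ lies between $0$ and $\gamma I$. Conditionally on the past, therefore,
$$\ln\mathrm Ee^{\pm Y}\preceq \mathrm Ee^{\pm Y}-I\preceq(\pm1+\gamma)\mathrm EY .$$
We use the consequence of Lieb's theorem that $\mathrm E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\ln\mathrm Ee^Y)$ for fixed symmetric $H$ and random symmetric $Y$ [Tropp, 2012, Corollary 3.3]. It gives
$$\mathrm E[\operatorname{tr}e^{Z_t}\mid\mathcal F_{t-1}]\le\operatorname{tr}e^{FZ_{t-1}F^\top},\qquad F=W_t^{-1/2}W_{t-1}^{1/2},$$
where $Z_0=0$ and $W_0=W_1$.

Since $\|F\|\le1$, the $i$-th eigenvalue of $FZ_{t-1}F^\top$ is at most the positive part of the $i$-th eigenvalue of $Z_{t-1}$. The right side is thus at most $\operatorname{tr}e^{Z_{t-1}}+d$, so $\mathrm E\operatorname{tr}e^{Z_t}\le(t+1)d$. Markov's inequality and a union bound give $Z_t\preceq LI$ for all $t$ and both signs, with the stated probability. ∎

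Apply Lemma 1 with $(X_t,W_t,R,\gamma)$ equal to each of
$$(B_{t+1}-B_t,\,B_t,\,1/\kappa,\,1/10),\qquad (x_tx_t^\top,\,I,\,1,\,\sqrt{L/\lambda}),\qquad(\eta_t^2x_tx_t^\top,\,B_t,\,4\beta^2,\,1).$$
Outside an event of probability $12dT^2e^{-L}$, for all $t$,
$$\tfrac34\bar A_t\preceq B_t\preceq\tfrac54\bar A_t,\qquad \pm(A_t-\bar A_t)\preceq\tfrac17d^{-1/4}\bar A_t,\qquad H_t\preceq C\beta^2L\bar A_t. \tag{4}$$
In particular $A_t/2\preceq B_t\preceq2A_t$, and (3) gives $\sum_tw_t^2\le4dL$. It follows that
$$\sum_t\zeta_t^2\le CL\Gamma^2. \tag{5}$$
Indeed, for $p=3$ we have $\zeta_t^2\le w_t^4\le w_t^2/\lambda$. For $p\le2$ we have $\beta/M=\sqrt{d/T}$, so $\zeta_t^2\le M^{2-2p}(1+w_t^2T/d)$, and $TM^{2-2p}=\Gamma^2$.

The next lemma describes the selection rule.

**Lemma 2.** *Fix the levels. Let $\pi$ and $\pi'$ be the laws produced by Steps 3 and 4 from the scores $y$ and $y-g$.*

*(a) We have $\max_ay_a-\sum_a\pi_ay_a\le L\sum_a\pi_a\tau_{j(a)}+2\alpha/T$.*

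*(b) If $|g_a|\le\tau_{j(a)}/(4L)$ for all $a$, then*
$$\sum_a\tau_{j(a)}^2\frac{(\pi_a-\pi_a')^2}{\pi'_a}\le34L\sum_a\pi_ag_a^2 .$$

**Proof.** Ignore the levels beyond the last occupied one. Let $P_j$ be the probability of reaching level $j$. Given that it is reached, let $p_j$ be the probability of stopping there and $\mathrm{Ent}_j$ the entropy of the choice made there.

(a) A log-sum-exp equals the mean score plus the temperature times the entropy. Unrolling the recursion gives
$$\max_ay_a\le U_1=\sum_a\pi_ay_a+\sum_jP_j\tau_j\mathrm{Ent}_j .$$
Moreover $\mathrm{Ent}_j\le p_j\ln(eK/p_j)\le p_j\ln(eKT)+1/T$ and $\sum_j\tau_j\le2\alpha$. This proves (a).

(b) Put $1/\tau_0=0$. For an arm $a$ of level $j$, and for $i\le j$ in the second identity,
$$\ln\pi_a=\frac{y_a}{\tau_j}-\sum_{i\le j}\Big(\frac1{\tau_i}-\frac1{\tau_{i-1}}\Big)U_i,\qquad \frac{\partial U_i}{\partial y_a}=\frac{\pi_a}{P_i}. \tag{6}$$
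The gradient of $U_i$ is thus a probability vector on the arms of level at least $i$. Along the segment from $y$ to $y-g$, each $U_i$ moves by at most $\tau_i/(4L)$. By (6), each $\ln\pi_a$ moves by at most $1/2$, so $\pi_a/P_i$ changes by a factor of at most $e$.

Let $\delta_i$ be the total change of $U_i$. Integrating the gradient and using Cauchy–Schwarz gives $P_i\delta_i^2\le e^2\sum_a\pi_ag_a^2$.

The coefficients of the $U_i$ in (6) are nonnegative and sum to $1/\tau_j$. Hence $z_a=\ln(\pi_a'/\pi_a)$ satisfies $\tau_j^2z_a^2\le2g_a^2+2\sum_{i\le j}\delta_i^2$, and
$$\sum_a\pi_a\tau_{j(a)}^2z_a^2\le2\sum_a\pi_ag_a^2+2\sum_iP_i\delta_i^2\le17L\sum_a\pi_ag_a^2 .$$
Finally, $(\pi_a-\pi'_a)^2/\pi_a'=4\pi_a\sinh^2(z_a/2)\le2\pi_az_a^2$. ∎

On average over the played arms, the predictions are accurate under any selection rule.

**Lemma 3.** *Let $Q=C_1\sigma^2dL^2$ for a large absolute constant $C_1$. Outside an event of probability $2e^{-L}$, (4) implies*
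$$\max_t\|S_t\|_{A_t^{-1}}\le3\sqrt Q,\qquad \sum_t\sum_a\pi_{t,a}g_{t,a}^2\le17Q .$$

**Proof.** Put $Q_t=\|\hat\theta_t-\theta_*\|_{A_t}^2$, $q_t=\|x_t\|^2_{A_t^{-1}}\le1$ and $\xi_t=\eta_t+\zeta_t$. The Sherman–Morrison formula gives
$$Q_{t+1}-Q_t=\frac{q_t\xi_t^2+2\xi_tg_t-g_t^2}{1+q_t}\le Y_t+4\zeta_t^2-\frac{g_t^2}4,\qquad Y_t=2q_t\eta_t^2+\frac{2\eta_tg_t}{1+q_t}.$$
Let $I_t$ be the indicator that $Q_t\le Q$ and $q_t\le2w_t^2$, and let $R=64\beta\sqrt Q\ge64\beta^2$. When $I_t=1$, (2) and $g_t^2\le q_tQ_t$ give $|Y_t|\le R$. Conditionally on $(\mathcal F_{t-1},a_t)$, they also give
$$\mathrm EY_t\le2\sigma^2q_t,\qquad \mathrm EY_t^2\le64\beta^2\sigma^2q_t+8\sigma^2g_t^2 .$$
We use $e^u\le1+u+u^2$ for $u\le1$, and Ville's inequality. Outside probability $e^{-L}$, for all $t$,
$$\sum_{s<t}I_sY_s\le\sum_{s<t}\big(3\sigma^2q_s+g_s^2/8\big)+RL .$$
Assume (4). By induction on $t$, using (3), (5) and $\beta\le\sigma\sqrt d$, every $I_t$ equals 1 and
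$$Q_t+\tfrac18\sum_{s<t}g_s^2\le\lambda+CL\Gamma^2+6\sigma^2dL+64\beta L\sqrt Q\le Q .$$
Next,
$$A_t(\hat\theta_t-\theta_*)=S_t+\sum_{s<t}\zeta_sx_s-\lambda\theta_*. \tag{7}$$
The last two terms have $A_t^{-1}$-norms at most $(\sum_s\zeta_s^2)^{1/2}$ and $\sqrt\lambda$. This proves the first claim.

For $Y\in[0,G]$ we have $\mathrm Ee^{-Y/G}\le e^{-\mathrm EY/(2G)}$. Apply this to $Y=\min\{g_t^2,G\}$ with $G=Q/\lambda$, noting that $Q_t\le Q$ implies $g_{t,a}^2\le G$ for all $a$. Outside a further probability $e^{-L}$, the sum in the second claim is at most $2\sum_tg_t^2+2GL\le17Q$. ∎

We now set up the change of measure, which is of PAC-Bayesian type. Define the *symbol* $J_s^0$ to be $a_s$ if round $s$ enters the sketch, and $0$ otherwise. Given $\mathcal F_{s-1}$, its law $\nu_s$ has $\nu_s(a)=\kappa w_{s,a}^2\pi_{s,a}$ for $a\ge1$. For the analysis only, draw further independent symbols $J_s^1,\dots,J_s^L$ from $\nu_s$. They do not affect the run.

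Let $\pi_s^*$ be the law produced by the selection rule when each $\hat r_{s,a}$ is replaced by $x_{s,a}^\top\theta_*$. Define $\nu_s^*$ from $\pi_s^*$ in the same way, and put
$$D_t=\sum_{s<t}\chi^2(\nu_s\|\nu_s^*).$$
Because the contexts are fixed, $B_s$ and $\nu_s^*$ are functions of $J_1^0,\dots,J_{s-1}^0$ alone. This is the reason for computing widths from the sketch.

**Lemma 4.** *Fix $t$, and let $y\in\mathbb R^d$ be a function of the symbols $(J_s^i)_{s<t,\,0\le i\le L}$. With probability at least $1-2e^{-L}$,*
$$\mathrm E\big[y^\top S_t-\tfrac12y^\top H_ty\ \big|\ \mathcal F_{t-1}\big]\le(L+1)D_t+2L .$$

**Proof.** Generate each round in three steps: the symbols, then $a_s$ given $J_s^0$, then the payoff. Let $\mathbb P^*$ be the law in which all symbols of round $s$ are drawn from $\nu_s^*$, while the other two conditional laws are unchanged.

Under $\mathbb P^*$, all the symbols can be generated before anything else. Conditionally on them, $y$ is fixed, and each $\eta_s$ is still conditionally centered with variance at most $\sigma^2$. Put $\Phi=y^\top S_t-\frac12y^\top H_ty$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$, valid for all real $u$, gives $\mathrm E^*e^\Phi\le1$.

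Put $\Lambda^i=\sum_{s<t}\ln\big(\nu_s(J_s^i)/\nu_s^*(J_s^i)\big)$. Returning to the true law, we get $\mathrm E\exp(\Phi-\sum_{i=0}^L\Lambda^i)\le1$.

For $i\ge1$, $\mathrm E[\Lambda^i\mid\mathcal F_{t-1}]$ is a sum of Kullback–Leibler divergences, so it is at most $D_t$. By the conditional Jensen inequality and Markov's inequality, outside probability $e^{-L}$,
$$\mathrm E[\Phi\mid\mathcal F_{t-1}]\le\Lambda^0+LD_t+L .$$
Each factor $\nu_s(J_s^0)/\nu_s^*(J_s^0)$ has conditional mean $1+\chi^2(\nu_s\|\nu^*_s)$. Hence $\mathrm Ee^{\Lambda^0-D_t}\le1$, and $\Lambda^0\le D_t+L$ outside probability $e^{-L}$. ∎

**Proof of Proposition 1.** Fix $t$ and $a$. Write $x=x_{t,a}$, $w=w_{t,a}$ and $\bar A=\bar A_t$. We may assume $x\ne0$.

*Step 1: a random approximation of $u=\bar A^{-1}x$.* For $1\le i\le L$, define
$$B^{(i)}=\lambda I+\sum_{s<t}\sum_{a'\ge1}\mathbf 1\{J_s^i=a'\}\frac{x_{s,a'}x_{s,a'}^\top}{\kappa w_{s,a'}^2}.$$
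Given $\mathcal F_{t-1}$, these matrices are independent with mean $\bar A$. As in stochastic Neumann series [Agarwal et al., 2017], set
$$u_0=0,\qquad u_i=u_{i-1}+B_t^{-1}\big(x-B^{(i)}u_{i-1}\big).$$
Then $u_L$ is a function of the symbols, and
$$u_i-u=(I-B_t^{-1}\bar A)(u_{i-1}-u)-B_t^{-1}(B^{(i)}-\bar A)u_{i-1}.$$

Write $\mathrm E'$ for expectation given $\mathcal F_{t-1}$, and assume (4). The operator $I-B_t^{-1}\bar A$ has norm at most $1/3$ for $\|\cdot\|_{\bar A}$. For any fixed $y$, independence across rounds gives
$$\mathrm E'\|B_t^{-1}(B^{(i)}-\bar A)y\|_{\bar A}^2\le\frac{16}9\sum_{s<t}\sum_{a'}\pi_{s,a'}\frac{\|x_{s,a'}\|^2_{\bar A^{-1}}}{\kappa w_{s,a'}^2}(x_{s,a'}^\top y)^2\le\frac19\|y\|_{\bar A}^2 .$$
Here zero contexts are omitted, and we used $B_s\preceq\frac54\bar A$ and $\kappa\ge20$.

So $e_i=(\mathrm E'\|u_i-u\|^2_{\bar A})^{1/2}$ satisfies $e_i\le\frac13e_{i-1}+\frac13(e_{i-1}+\|u\|_{\bar A})$. By induction $e_i\le\|u\|_{\bar A}$. Since $\|u\|_{\bar A}^2\le\frac54w^2$, we conclude that
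$$\mathrm E'\|u_L\|_{\bar A}^2\le5w^2,\qquad\|\mathrm E'u_L-u\|_{\bar A}\le2\cdot3^{-L}w. \tag{8}$$

*Step 2: the good event.* Apply Lemma 4 with $y=\pm\Gamma u_L/(\beta^2w)$ for every pair $(t,a)$. These conclusions, (4) and the conclusion of Lemma 3 all hold outside probability
$$(4KT+12dT^2+2)e^{-L}\le1/T .$$
We work on this event from now on.

*Step 3: small $D_t$ gives a small error.* Suppose $D_t\le\Gamma^2/\beta^2$, and note that $\Gamma\ge\beta$. Lemma 4, (4) and (8) give
$$\frac{\Gamma}{\beta^2w}\,|(\mathrm E'u_L)^\top S_t|\le CL\frac{\Gamma^2}{\beta^2},$$
that is, $|(\mathrm E'u_L)^\top S_t|\le CL\Gamma w$. By (4), (8) and Lemma 3,
$$|(A_t^{-1}x-\mathrm E'u_L)^\top S_t|\le C(d^{-1/4}+3^{-L})\,w\sqrt Q\le CL\Gamma w .$$
The last two terms of (7) contribute at most $C\sqrt L\,\Gamma w$ to $g_{t,a}$. Hence $|g_{t,a}|\le C_2L\Gamma w$, where $C_2$ does not depend on $C_0$.

*Step 4: small errors give a small $D_t$.* Take $C_0\ge4C_2$, and suppose the bound of Step 3 holds for all arms in all rounds $s<t$. Since $\alpha w_{s,a}\le\tau_{j(a)}$, Lemma 2(b) applies in those rounds.

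We have $\nu_s^*(0)\ge1/2$. By Cauchy–Schwarz, the symbol $0$ therefore contributes no more to $\chi^2(\nu_s\|\nu_s^*)$ than all the other symbols together. Thus
$$D_t\le2\kappa\sum_{s<t}\sum_aw_{s,a}^2\frac{(\pi_{s,a}-\pi^*_{s,a})^2}{\pi^*_{s,a}}\le\frac{68\kappa L}{\alpha^2}\cdot17Q\le\frac{C}{C_0^2}\cdot\frac{\sigma^2d}{\Gamma^2}.$$
Since $\sigma^2d/\Gamma^2=\Gamma^2/\beta^2$, the hypothesis of Step 3 holds when $C_0$ is large. Induction on $t$, starting from $D_1=0$, completes the proof. ∎

### 5.2 Proof of Theorem 1

On the good event above, every score satisfies
$$x_{t,a}^\top\theta_*\le y_a\le x_{t,a}^\top\theta_*+2\tau_{j(a)}.$$
Also $\tau_{j(a)}\le2\alpha w_{t,a}+\alpha/T$. By Lemma 2(a), the conditional expected regret of round $t$ is at most
$$CL\alpha\Big(\sum_a\pi_{t,a}w_{t,a}+\frac1T\Big).$$
By (3), (4) and Cauchy–Schwarz, these quantities sum to at most $CL\alpha\sqrt{dTL}$. The complement of the event contributes at most 2 to the expectation. Hence
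$$\mathrm E[R(T)]\le CL^{7/2}\,\Gamma\sqrt{dT}.$$
For $p=3$ we have $\Gamma=d^{1/4}$. For $p\le2$ we have $\Gamma\sqrt{dT}=\sqrt d\,TM^{1-p}=d^{\frac12+\frac{2(p-1)}{3p}}T^{1/p}$. Undoing the normalization gives the factor $v^{1/p}$. ∎

### 5.3 Proof of Theorem 2

An algorithm with low regret must learn the signs of many small parameters. Its choices then follow the noise as well, and the regression charges the resulting winner's curse to a coordinate shared by all the arms. We build the instance with a parameter $1\le N\le d/4$ so that it can be reused for Theorem 3. Put
$$m=\lfloor d/2\rfloor,\qquad n=\Big\lfloor\frac T{3m}\Big\rfloor,\qquad n_0=\Big\lfloor\frac T{6N}\Big\rfloor\ge n,\qquad\phi=\sqrt{\frac{n_0}{mn}},$$
$$s=\frac{500\rho}{\sqrt n},\qquad b=\frac{\sqrt m}{500\rho},\qquad\Delta=\frac b{100\sqrt{n_0}} .$$
Under the hypotheses of either theorem, $m\ge d/3$, $mn\ge T/4$ and $\phi^2\le2/3$.

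Choose mutually orthogonal vectors $f_1,\dots,f_m$ of norm $1/2$ and $z_1,z_1',\dots,z_N,z_N'$ of norm 1. *Block $j$* is the plane with basis $(z_j,z'_j)$, and $z=z_1$. The parameter $\theta_*$ lies in the span of these vectors. It equals $(\Delta,0)$ on block 1 and $(-\Delta,0)$ on every other block. The values $\mu_i=f_i^\top\theta_*$ are independent $N(0,s^2)$.

The first two stages are as follows, with contexts repeated to fill the $K$ arms.

- **Stage 1.** Each of the $2N$ block basis vectors is the only context for $n_0$ rounds.
- **Stage 2.** For each $i\le m$, the two contexts $\pm f_i+\phi z$ are offered for $n$ rounds.

Unless stated otherwise, all later contexts are zero.

**Lemma 5.** *Assume the regret hypothesis of Theorem 2. Suppose that $b\ge C$, $8\lambda\le s^{-2}$ and $8ms^2+N\Delta^2\le1$. Let $A$ and $\hat\theta$ be the ridge matrix and estimator after Stage 2. Then $P=\|z\|_{A^{-1}}^{-2}$ lies in $[n_0,3n_0]$. With probability at least $0.9$, we have $\|\theta_*\|\le1$ and*
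$$3\Delta\le z^\top(\theta_*-\hat\theta)\le200\Delta .$$

**Proof.** Over the $n$ rounds devoted to $f_i$, let $\ell_i$ be the sum of the chosen signs, and let $W_i$ be the sum of the chosen signs times the noise. Let $S_z=\sum_t(z^\top x_t)\eta_t$, summed over both stages. Its coefficients are deterministic, so $S_z\sim N(0,2n_0)$.

Put $\delta=z^\top(\hat\theta-\theta_*)$ and $\delta_i=f_i^\top(\hat\theta-\theta_*)$. The normal equations are
$$(n+4\lambda)\delta_i+\phi\ell_i\delta=W_i-4\lambda\mu_i,\qquad(2n_0+\lambda)\delta+\phi\sum_i\ell_i\delta_i=S_z-\lambda\Delta .$$
Eliminating the $\delta_i$ shows that
$$P=2n_0+\lambda-\frac{\phi^2\sum_i\ell_i^2}{n+4\lambda}.$$
This lies in $[n_0,3n_0]$, because $|\ell_i|\le n$ and $8\lambda\le s^{-2}\le n\le n_0$. With $G_i=W_i-s^{-2}\mu_i$, the same elimination gives
$$-P\delta=\frac{\phi(s^{-2}-4\lambda)}{n+4\lambda}\sum_i\ell_i\mu_i+\lambda\Delta+\frac{\phi}{n+4\lambda}\sum_i\ell_iG_i-S_z. \tag{9}$$

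*The last two terms are small.* The quantity $Y_i=n\mu_i+W_i$ is a function of the history. Given the history, the $\mu_i$ are independent Gaussians with means $Y_i/(n+s^{-2})$ and variances $1/(n+s^{-2})$, whatever the algorithm. Hence the $G_i=Y_i-(n+s^{-2})\mu_i$ are conditionally independent $N(0,n+s^{-2})$. Each of the last two terms of (9) therefore has second moment at most $2n_0$.

*The regret determines the first term.* Let $R_2$ be the regret of Stage 2. Then
$$\sum_i\ell_i\mu_i=n\sum_i|\mu_i|-R_2 .$$
Outside probability $O(1/m)$, we have $0.7ms\le\sum_i|\mu_i|\le ms$ and $\sum_i\mu_i^2\le2ms^2$. The last inequality gives $\|\theta_*\|\le1$.

By Markov's inequality, the event $\{\|\theta_*\|\le1,\ R_2>20\rho\sqrt{dT}\}$ has probability at most $0.05$. Moreover $20\rho\sqrt{dT}\le0.2mns$. Outside these events, $\sum_i\ell_i\mu_i\in[mns/2,mns]$. Since $\phi m/s=b\sqrt{n_0}$, the first term of (9) then lies between $b\sqrt{n_0}/8$ and $b\sqrt{n_0}$.

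Finally, $0\le\lambda\Delta\le b\sqrt{n_0}/100$. By Chebyshev's inequality, outside total probability $0.05+O(1/b^2)$,
$$b\sqrt{n_0}/9\le-P\delta\le2b\sqrt{n_0}.$$
Dividing by $P$ proves the lemma. ∎

**Proof of Theorem 2.** Take $N=1$. The assumptions on $\rho$ and $T$ imply those of Lemma 5. On its event,
$$z^\top(\theta_*-\hat\theta)\ge3\Delta\ge0.03\,b\,\|z\|_{A^{-1}} .$$
Averaging over $\mu$ yields a fixed $\theta_*$ in the unit ball for which this has probability at least $0.9$. ∎

### 5.4 Proof of Theorem 3

On a Gaussian instance, some payoff exceeds $4\sqrt{\ln T}$ in absolute value with probability at most $T^{-2}$. We may therefore assume $\tilde r_t=r_t$ throughout, which changes the expected regret by at most $2/T$.

Take $\rho=k^{1/4}$ and $N=\lfloor k/4\rfloor$. If the regret hypothesis of Theorem 2 fails, we are done. Otherwise Lemma 5 applies, since $b\ge cd^{1/4}$, $\lambda s^2=O(\lambda\sqrt k\,d/T)$ and $ms^2+N\Delta^2=O(\sqrt k\,d^2/T)$.

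Block 1 is now the only good block, but the regression rates it as bad. We hide it among the blocks that are really bad. Let $\omega=10^{-5}$ and $T'=\lfloor\omega^2n_0N/(40C_3)\rfloor$, where $C_3\ge1$ is the constant of Lemma 6 below.

- **Stage 3.** In each of $T'$ rounds, draw one context from each block, independently. For block 1 it is uniform on $[\omega,2\omega]\times[0.1,0.2]$. For every other block it is uniform on the half-disc $\{\|x\|\le1,\ x_1\ge0\}$. Present these $N$ contexts in uniformly random order, followed by $K-N$ zero vectors.

All these draws are made before play. In each round of Stage 3, the arm of block 1 beats every other arm by at least $\omega\Delta$.

The matrix $A_t$ never couples two different blocks, so the cross terms in Definition 1 vanish. Let $\vartheta_j$ be the restriction of $\hat\theta_t/\Delta$ to block $j$, and let $\Sigma_j$ be the corresponding $2\times2$ block of $n_0B_t^{-1}$. Of a context $x$ in block $j$, the algorithm sees only the *view*
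$$\big(\vartheta_j^\top x,\ x^\top\Sigma_jx\big).$$
Call block $j$ *intact* at round $t$ if $I/8\preceq\Sigma_j\preceq2I$ and
$$\vartheta_1\in[-201,-1]\times[-\omega,\omega]\quad(j=1),\qquad\|\vartheta_j-(-1,0)\|\le\omega/2\quad(j\ge2).$$
Call the round *regular* if block 1 and at least $N/2$ other blocks are intact. This property is determined before the round's contexts are revealed.

**Lemma 6.** *There is an absolute constant $C_3$ such that, in a regular round, the arm of block 1 is played with conditional probability at most $2C_3/N$.*

**Proof.** The map from a context to its view has Jacobian $2\det(\vartheta_j,\Sigma_jx)$ and is at most two-to-one.

For block 1, the view lies in
$$\Omega=[-403\omega,-\omega/2]\times[1/800,1/10].$$
Also $(\Sigma_1x)_2\ge1/80-4\omega$ and $|(\Sigma_1x)_1|\le1$, so the Jacobian has absolute value at least $1/50$. The density of this view is therefore bounded by an absolute constant.

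Now take an intact block $j\ge2$ and a point $(y_1,y_2)\in\Omega$. The line $\{x:\vartheta_j^\top x=y_1\}$ contains a point of norm at most $806\omega$, at which $x^\top\Sigma_jx<1/800$. By continuity, it also contains a point with $x^\top\Sigma_jx=y_2$. That point satisfies
$$\|x\|^2\le8y_2<1,\qquad -x_1\le y_1+\omega\|x\|/2<0,$$
so it lies in the half-disc. The Jacobian there has absolute value at most 8. The view of block $j$ thus has density at least $1/(4\pi)$ on $\Omega$.

It follows that, for an absolute constant $C_3$, the view of each intact block $j\ge2$ can be generated as follows. With probability $1/C_3$ it is drawn from the law of the view of block 1, and otherwise from some other law.

Let $\mathcal I$ be the set of blocks that use the first option. Given $\mathcal I$ and all that the algorithm sees, block 1 is exchangeable with the blocks of $\mathcal I$. It is therefore played with probability at most $\mathrm E[1/(1+|\mathcal I|)]$. As $|\mathcal I|$ is binomial with at least $N/2$ trials, this is at most $2C_3/N$. ∎

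**Proof of Theorem 3.** We show that, with constant probability, every round of Stage 3 is regular.

Fix a block. Let $\theta$ be its true parameter, $\hat\theta^0$ its estimate after Stage 2, and $\hat\theta$ its current estimate. Let $\Pi$ be the inverse of its block of $A^{-1}$ after Stage 2, so that $n_0I\preceq\Pi\preceq3n_0I$. Let $V=\sum xx^\top$ and $\Xi=\sum\eta x$, summed over its plays so far in Stage 3. Its block of $A_t^{-1}$ is $(\Pi+V)^{-1}$, and
$$\hat\theta-\hat\theta^0=(\Pi+V)^{-1}\big(V(\theta-\hat\theta^0)+\Xi\big). \tag{10}$$
Call the block *quiet* if both of the following hold.

1. Apart from the coordinate $z$, the error $\hat\theta^0-\theta$ has norm at most $\omega\Delta/8$.
2. During its first $\lfloor\omega^2n_0\rfloor$ plays in Stage 3, $\|\Xi\|\le\omega\Delta n_0/8$.

Each error coordinate in the first condition has variance at most $1/n_0$ and bias at most $\lambda\Delta/n_0\le\Delta/\rho^2$. The stopped martingale in the second has second moment at most $\omega^2n_0$. Since $\Delta\sqrt{n_0}=b/100$ and $k$ is large, the inequalities of Chebyshev and Doob show that each block is quiet outside probability $O(1/b^2)$. By Markov's inequality, with probability at least $0.95$, block 1 and at least $3N/4$ other blocks are quiet.

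Work on the event of Lemma 5, and consider a quiet block that has been played at most $\omega^2n_0$ times in Stage 3. By (10), its estimate has moved by at most
$$201\omega^2\Delta+\omega\Delta/8\le\omega\Delta/4 .$$
Also $n_0I\preceq\Pi+V\preceq4n_0I$. The block is therefore intact.

At most $T'/(\omega^2n_0)\le N/40$ blocks are played more than $\omega^2n_0$ times. So, on the two events above, every round is regular as long as block 1 has been played at most $\omega^2n_0$ times.

By Lemma 6, the expected number of regular rounds in which block 1 is played is at most $2C_3T'/N\le\omega^2n_0/20$. With probability at least $0.95$, that number is at most $\omega^2n_0$.

All three events hold together with probability at least $0.8$. By induction, every round of Stage 3 is then regular. Block 1 is played at most $\omega^2n_0\le T'/2$ times, since $N$ is large. Thus $\|\theta_*\|\le1$ and
$$R(T)\ge\frac{\omega\Delta T'}2\ge c\,b\,N\sqrt{n_0}\ge c\,\frac{\sqrt d}{k^{1/4}}\sqrt{kT}=c\,k^{1/4}\sqrt{dT}.$$
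Averaging over $\mu$ and the contexts gives a fixed Gaussian instance with the claimed expected regret. ∎

**Remark.** Pooling was used only in Stage 3, so the proof also covers any selection rule applied to the outputs of BTC [Xue et al., 2020] run on all the data. BTC drops the payoff of round $i$ when $|\beta_ir_i|>\|\beta\|_{1+\epsilon}$, where $\beta_i=x_{t,a}^\top A_t^{-1}x_i$ in the notation of that paper. In Stage 3, $\sum_{i<t}x_ix_i^\top\succeq(n/12)I$ on the span of the contexts. Hence $|\beta_i|\le\sqrt{12/n}\,\|\beta\|_2\le\sqrt{12/n}\,\|\beta\|_{1+\epsilon}$, and no payoff below $4\sqrt{\ln T}$ is dropped.

## 6 Conclusion and Future Work

For $K\ge d$ and payoffs with three moments, algorithms that act on a single ridge regression have minimax regret $\widetilde\Theta(d^{3/4}\sqrt T)$. The master algorithm thus gains a factor $d^{1/4}$ that no selection rule can recover. The remaining factor $d^{1/4}$ in the classical bound $d\sqrt T$ can be removed without splitting the data.

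Two gaps remain. For $K<d$, the price of pooling under Gaussian noise lies between $K^{1/4}$ and $\min\{\sqrt K,d^{1/4}\}$, up to logarithms. For $K\ge d$ and finite variance alone, the exponent of $d$ lies between $3/4$ and $5/6$. Our lower bound also does not cover other estimators, such as importance-weighted ones, and it would be interesting to know whether one of them can replace the master.
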